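# A direct-sum theorem for adversarial bandits whose arms are games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial bandit problem in which each of the $K$ arms is itself a partial-monitoring game. The games have finitely many actions, rewards in $[0,1]$ and arbitrary finitely supported feedback. We assume that in each game the environment can set all rewards to 0, or all to 1. Against adaptive environments, the minimax pseudo-regret over $n\ge K$ rounds then equals, up to numerical constants,
$$\max_{m_1+\dots+m_K\le n}\ \sum_{i=1}^K\rho_i(m_i),$$
where $\rho_i(m)$ is the $m$-round minimax regret of game $i$ played alongside one constant arm. No logarithmic factor is lost, and rewards need not be observed. We also determine, up to constants, which regrets can be guaranteed simultaneously against the different games, apart from the most favoured one. For identical arms with one action each, the rate is given by a Hellinger modulus, and stochastic environments already attain it. For general games, adaptivity is essential: we construct sums with regret of order $n$ against adaptive environments and $O(n^{5/6}\log n)$ against oblivious ones.

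## 1 Introduction

Audibert and Bubeck (2009) showed that the minimax regret of the $K$-armed bandit has order $\sqrt{nK}$. Written as $K\sqrt{n/K}$, this says that $K$ arms cost as much as $K$ separate small problems with $n/K$ rounds each, and that combining them costs no logarithm. We prove that this remains true when the arms are replaced by arbitrary, unrelated learning problems.

A *game* $G$ consists of a finite action set $\mathcal A$, an arbitrary outcome set $\mathcal X$, a reward function $g:\mathcal A\times\mathcal X\to[0,1]$, and finitely supported distributions $P_{a,x}$ on an arbitrary set of signals. In round $t$:

1. The environment chooses $x_t\in\mathcal X$ as a function of the past actions and signals.
2. Simultaneously, the agent draws an action $A_t$.
3. The agent earns $g(A_t,x_t)$ and sees only a signal drawn from $P_{A_t,x_t}$.

The regret against action $b$ and the minimax regret are
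$$R_n(b)=\mathbb E\sum_{t=1}^n\big(g(b,x_t)-g(A_t,x_t)\big),\qquad \mathcal R(G,n)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \max_b R_n(b).$$
This is the pseudo-regret against adaptive environments, the criterion used by Audibert and Bubeck. An environment is *oblivious* if its outcomes are fixed in advance.

The *sum* $G_1\oplus\dots\oplus G_K$ has outcomes $(x_1,\dots,x_K)$, and its action set is the disjoint union of the sets $\mathcal A_i$. An action of game $i$ receives the reward and the signal determined by $x_i$, so it observes nothing in the other games.

**Standing assumption.** Each $G_i$ has two *flat outcomes*: one at which every action earns 0, and one at which every action earns 1.

The assumption holds for multi-armed bandits, prediction with expert advice, bandits with expert advice and all feedback graphs.

The ordinary $K$-armed bandit is a sum of $K$ one-action games whose signal is the reward. Its rate is known (Auer et al., 2002; Audibert and Bubeck, 2009).

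**Theorem 1** *For the ordinary bandit with $n\ge K\ge2$, the minimax regret lies between $\frac1{20}\sqrt{nK}$ and $100\sqrt{nK}$.*

Less is known about other sums.

- CORRAL (Agarwal et al., 2017) combines base policies when rewards are observed. It requires them to be stable under importance weighting, and it loses logarithmic factors. Foster et al. (2020) avoid the logarithm for stable base policies with $\sqrt n$ regret.
- Lower bounds for combining policies have been proved on specially constructed families (Agarwal et al., 2017; Pacchiano et al., 2020; Marinov and Zimmert, 2021).
- Matching bounds are known in particular cases. Examples are sums of full-information games (Chen et al., 2024), heavy-tailed arms (Zhao et al., 2025), and unequal regret guarantees for ordinary stochastic arms (Lattimore, 2015).
- Foster et al. (2022) treat arbitrary adversarial problems. Their upper bound involves the logarithm of the number of actions, and their lower bound needs observed rewards.

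Our formula uses one function per game. Let $G^+$ be $G$ with an extra action, denoted $0$, that earns $1/2$ and gives a constant signal. Define
$$\rho_i(m)=\mathcal R(G_i^+,m),\qquad M_n=\max_{m_1+\dots+m_K\le n}\ \sum_{i=1}^K\rho_i(m_i), \tag{1}$$
where the $m_i$ are nonnegative integers. Calibrating an arm against a constant arm is the idea of Gittins (1979). The constant arm is needed here, since a one-action game has zero regret by itself however poor its feedback is.

**Outline and contributions.** Section 2 proves that, under the standing assumption and for $n\ge K\ge 2$,
$$\tfrac1{22}M_n\le \mathcal R(G_1\oplus\dots\oplus G_K,n)\le127\,M_n .$$
Both bounds hold for every such tuple of games. The section also treats unequal regret guarantees and evaluates $\rho$ in two broad cases. Section 3 shows that the lower bound holds against stochastic environments for identical one-action arms, and that it can fail polynomially against oblivious environments for general games.

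## 2 The adversarial case: regrets add up

A *law* is a finitely supported probability distribution $\nu$ on outcomes. We extend $g(a,\nu)$ and $P_{a,\nu}$ by linearity, and write
$$h_a(\nu,\nu')=1-\sum_s\sqrt{P_{a,\nu}(s)P_{a,\nu'}(s)}$$
for the squared Hellinger distance between signals. For $c\in[0,1]$, let $\xi_c$ be the mixture of flat outcomes under which all actions of $G$ earn $c$ in expectation.

A law is *neutral* if all actions have the same expected reward under it. The law $\xi_{1/2}$ is neutral in both $G$ and $G^+$, and products of such laws are neutral in sums.

For $q\in\mathbb R_+^{\mathcal A}$, let $|q|$ be its total mass, and let $\delta_b$ be the unit mass at $b$. Let $\mathcal C$ be the set of concave, positively homogeneous functions $F:\mathbb R_+^{\mathcal A}\to\mathbb R_+$ with $\|F\|=\sup_{|q|=1}F(q)<\infty$. Such functions are superadditive.

One should think of $q$ as a belief about the action $b$ with which the agent will be compared. A *move* $\mu=(\mu_b)_b$ assigns a law to each $b$. Given $q$ and $\mu$, set
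$$q^{a,s}(b)=q(b)P_{a,\mu_b}(s),\qquad I_a(F)=F(q)-\sum_sF(q^{a,s})\ge0 .$$
Define
$$TF(q)=\sup_\mu\min_a\Big\{\sum_bq(b)\big[g(b,\mu_b)-g(a,\mu_b)\big]+\sum_sF(q^{a,s})\Big\}.$$
Equivalently,
$$TF(q)-F(q)=\sup_\mu\Big\{\sum_bq(b)g(b,\mu_b)-\max_a\Big[\sum_bq(b)g(a,\mu_b)+I_a(F)\Big]\Big\}. \tag{2}$$
Let $V_0=0$ and $V_{k+1}=TV_k$. This is the recursion of Aumann and Maschler (1995). The next lemma combines it with minimax duality, used as in Lattimore and Szepesvári (2019).

**Lemma 2** *Consider a game with a neutral law, and let $y\in\mathbb R^{\mathcal A}$. Some policy satisfies $R_n(b)\le y(b)$ for all $b$ and all environments if and only if $V_n(q)\le\langle q,y\rangle$ for all $q$. In particular, the minimax regret is $\|V_n\|$.*

**Lemma 3** *In a game with a neutral law, for each integer $m\ge1$ there is $U\in\mathcal C$ with*
$$TU=\Big(1+\frac1m\Big)U,\qquad \frac{\|V_m\|}{e}\le\|U\|\le2\|V_m\|. \tag{3}$$

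**Proof:** Both lemmas are proved in Appendix A. ∎

Given integers $m_i\ge1$, let $U_i$ be the function that Lemma 3 provides for $G_i^+$ and $m_i$. Put $\phi_i=\|U_i\|$ and $\beta_i=n/m_i$. For a vector $q$ on the actions of the sum, with restriction $q_i$ to $\mathcal A_i$, define
$$F_i(q)=2\,U_i\big(|q|\delta_0+\beta_iq_i\big)+17\,\phi_i\sqrt{\beta_i\,|q|\,|q_i|}. \tag{4}$$
The first term is the value function of game $i$, evaluated as if that game were $\beta_i$ times more likely than it is. The second is the square-root potential that corresponds to the quadratic version of INF, the policy of Audibert and Bubeck. Figure 1 shows how these potentials are used.

> **Parameters:** integers $m_1,\dots,m_K\ge1$, and a prior on pairs (comparison action $b$, environment).
>
> In each round:
>
> 1. Compute the posterior $q$ of $b$, and the conditional law $\mu_b$ of the next outcome given $b$.
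> 2. Give each action $a\in\mathcal A_i$ the index $\sum_bq(b)g(a,\mu_b)+I_a(F_i)$.
> 3. Play an action of largest index.

*Figure 1: The Bayesian rule behind the upper bound. Duality removes the prior.*

Charging regret to the decrease of a potential of the posterior follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Using a value function as the potential is in the spirit of Foster et al. (2018).

The *regret vector* $(r_1,\dots,r_K)$ of a policy for the sum is defined by $r_i=\sup\max_{b\in\mathcal A_i}R_n(b)$, with the supremum over environments. Flat outcomes show that $r_i\ge0$. We can now state the main result.

**Theorem 4** *Let $G_1,\dots,G_K$ satisfy the standing assumption.*

*(a) For all integers $m_1,\dots,m_K\ge1$, some policy has*
$$r_i\le38\sum_{k=1}^K\rho_k(m_k)+51\,\frac n{m_i}\,\rho_i(m_i)\qquad\text{for all }i. \tag{5}$$

*(b) For every policy, every $l$, and all integers $m_i\ge0$ with $\sum_{i\ne l}m_i\le n$,*
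$$r_l+\sum_{i\ne l}\frac{m_i}n\,r_i\ \ge\ \frac1{2e}\sum_{i\ne l}\rho_i(m_i). \tag{6}$$

**Proof:** For (a), we show that the largest index in game $i$ is almost as large as the expected reward of $b$ given that $b\in\mathcal A_i$. Equation (3) gives such a statement, but with the agent's reward computed under the inflated belief. The square-root term pays for returning to the true belief. It can do so for any feedback, because a concave function of one variable can always be touched from below by a square root plus an affine function.

For (b), the environment runs a hard strategy in each game and advances it only when that game is played. It mixes in flat outcomes so that no action earns more than $1/2$ minus the information it reveals. The games that the agent leaves alone keep accumulating an advantage. The details are in Appendix B. ∎

The two halves of Theorem 4 match.

**Theorem 5** *Let $G_1,\dots,G_K$ satisfy the standing assumption, and let $n\ge K\ge2$.*

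*(a) The minimax regret of the sum lies between $M_n/22$ and $127M_n$. For $K$ copies of one game, it lies between $\frac1{44}K\rho(\lceil n/K\rceil)$ and $89K\rho(\lceil n/K\rceil)$.*

*(b) Let $r$ be the regret vector of any policy, and let $r_*$ be its second smallest entry. Some policy from Theorem 4(a), run on a subset of the games, has regret at most $2208\max(r_i,r_*)$ against game $i$, for all $i$. If the subset is empty, any policy does.*

**Proof:** See Appendix C. ∎

It remains to evaluate $\rho$. We say that *rewards are observed* if $g(a,x)=\sum_sP_{a,x}(s)f_a(s)$ for some functions $f_a$ with values in $[0,1]$. For a game with a single action $a$, define
$$\omega(u)=\sup\{g(a,\nu')-g(a,\nu):h_a(\nu,\nu')\le u\}.$$
This is the modulus of continuity of Donoho and Liu (1991).

**Theorem 6** *Let $G$ satisfy the standing assumption, let $m\ge1$, and let $\rho(m)=\mathcal R(G^+,m)$.*

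*(a) We always have $\rho(m)\ge\max\big(\frac12\mathcal R(G,m),\frac1{100}\sqrt m\big)$.*

*(b) If rewards are observed, then $\rho(m)\le2\sqrt m+6\sum_{k=0}^{\lfloor\log_2m\rfloor}\mathcal R\big(G,\lceil m2^{-k}\rceil\big)$.*

*(c) If $G$ has one action, then $\frac1{74}m\,\omega(1/m)\le\rho(m)\le2m\,\omega(1/m)$.*

**Proof:** See Appendix D. ∎

The series in (b) is geometric when the regret grows polynomially. For example, suppose that rewards are observed and that $\mathcal R(G_i,m)$ has order $\min(m,\sqrt{d_im})$ with $d_i\ge1$, uniformly in $i$ and $m$. Then the minimax regret of the sum has order
$$\min\Big(n,\sqrt{n(d_1+\dots+d_K)}\Big),$$
whatever the internal structure of the games. For full-information games this is the rate of Chen et al. (2024).

**Remark 1** The upper bound also applies when the outcomes of the games are linked, as when $K$ classes of actions face one environment. A game without flat outcomes can be given them, and the upper bound then holds with $\rho_i$ computed for the enlarged game.

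**Remark 2** Our policies come from the minimax theorem, and we make no claim about their computational cost. The restriction to pseudo-regret also matters. For high-probability regret against adaptive environments, a logarithm of $K$ is unavoidable even with ordinary arms (Bacchiocchi et al., 2026).

## 3 The stochastic and oblivious cases

In a *stochastic* environment, each game has a fixed law, and all outcomes are drawn independently. Our upper bounds cover such environments, but the proof of (6) reacts to the agent. For ordinary arms, Theorem 1 holds with a stochastic lower bound. The same is true for every observation model.

**Theorem 7** *Consider $K$ copies of a one-action game satisfying the standing assumption, with $n\ge K\ge2$. Against stochastic, oblivious or adaptive environments, the minimax regret lies between $\frac1{353}n\,\omega(K/n)$ and $254\,n\,\omega(K/n)$.*

**Proof:** See Appendix E. ∎

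With several actions per game, the situation changes.

**Theorem 8** *Let $K=k^3$ for an integer $k\ge2$, and let $n=K^2$. There is a game $G$ with observed rewards, satisfying the standing assumption, such that:*

*(a) The minimax regret of $G^+$ over $n/K$ rounds is at least $n/(4K)$, even against constant outcomes. Hence the sum of $K$ copies has minimax regret at least $n/88$ against adaptive environments.*

*(b) Against oblivious environments, the same sum has minimax regret $O(n^{5/6}\log n)$.*

**Proof:** Each game hides a long string. A secret hash function lets the agent see cheaply which strings recur, so that only a few need to be decoded. See Appendix F. ∎

Table 1 collects the rates.

| Arms | Minimax pseudo-regret | Environment in the lower bound |
|---|---|---|
| Ordinary | $\sqrt{nK}$ | stochastic |
| One action, common feedback model | $n\,\omega(K/n)$ | stochastic |
| One action, different feedback models | $\max\sum_im_i\,\omega_i(1/m_i)$ | adaptive |
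| Observed rewards, rates $\min(m,\sqrt{d_im})$ | $\min\big(n,\sqrt{n\sum_id_i}\big)$ | adaptive |
| Arbitrary games | $\max\sum_i\rho_i(m_i)$ | adaptive |

*Table 1: Rates up to constant factors, under the standing assumption. Maxima are over $\sum_im_i\le n$, and terms with $m_i=0$ vanish.*

## A Proofs of Lemmas 2 and 3

**Properties of $T$.** The operator $T$ is monotone, and $T(F+\ell)=TF+\ell$ for linear $\ell$. Taking every $\mu_b$ equal to a neutral law gives $TF\ge F$.

The operator maps $\mathcal C$ into itself. Homogeneity and boundedness are clear. For superadditivity, given $(q,\mu)$ and $(q',\mu')$, use at $q+q'$ the move whose $b$-th law is proportional to $q(b)\mu_b+q'(b)\mu'_b$. The reward terms add, the vectors $q^{a,s}$ add, and $F$ is superadditive.

It follows that $\|V_k\|$ is nondecreasing in $k$. It is also subadditive, because $V_{k+j}=T^kV_j\le V_k+\|V_j\|\,|q|$.

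We will often *dilute* a move, replacing each $\mu_b$ by $\lambda\mu_b+(1-\lambda)\xi$ for a fixed law $\xi$. This turns $q^{a,s}$ into $\lambda q^{a,s}+(1-\lambda)P_{a,\xi}(s)q$. By superadditivity, the information term $I'_a$ of the diluted move satisfies
$$I'_a(F)\le\lambda I_a(F). \tag{7}$$

**Proof of Lemma 2.** Suppose that a policy guarantees $y$. Fix a probability vector $q$ and $\eta>0$, and draw $b$ from $q$. In round $t$, let $q_t$ be the posterior of $b$ given past actions and signals. Choose a move $\mu$ within $\eta$ of the supremum defining $TV_{n-t}(q_t)$, and draw $x_t$ from $\mu_b$.

Given the past, $A_t$ is independent of $(b,x_t)$. Hence
$$\mathbb E\big[g(b,x_t)-g(A_t,x_t)+V_{n-t}(q_{t+1})\mid\text{past}\big]\ge V_{n-t+1}(q_t)-\eta .$$
Given $b$, this environment is a finite mixture of deterministic ones. Summing over $t$ therefore gives $\langle q,y\rangle\ge V_n(q)-n\eta$.

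Conversely, suppose that $V_n\le\langle\cdot,y\rangle$. Fix a finitely supported prior on pairs ($b$, environment), and let $q$ be the law of $b$. In round $t$, the agent computes the posterior $q_t$ and the conditional law $\mu_b$ of $x_t$ given $b$ and the past. It plays an action attaining the minimum in $TV_{n-t}(q_t)$ for this move. The same telescoping sum shows that its average regret is at most $V_n(q)\le\langle q,y\rangle$.

Now represent a policy by the numbers $\pi(a_1,s_1,\dots,a_t)$, the products of its action probabilities along each history. These arrays form a convex set that is compact in the product topology. For a fixed environment, $R_n(b)$ is a linear function of finitely many of them.

The minimax theorem (Fan, 1953) allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a function that is affine in both variables and continuous in the first. Applying it to the prior average of $R_n(b)-y(b)$ gives the required policy. ∎

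**Proof of Lemma 3.** Let $\gamma=m/(m+1)$, so that $1/e\le\gamma^m\le1/2$. The map $\gamma T$ is a contraction of $\mathcal C$ for the uniform distance on the simplex. It therefore has a fixed point $U$.

By induction, $U\le V_k+\gamma^k\|U\|\,|q|$. Taking $k=m$ gives $\|U\|\le2\|V_m\|$.

Diluting with a neutral law multiplies the reward term of $T$ by $\lambda$ and, by (7), does not increase $I_a$. Thus $T(\lambda F)\ge\lambda TF$ for $\lambda\in[0,1]$. By induction, $U\ge\gamma^kV_k$, so $\|U\|\ge\|V_m\|/e$. ∎

## B Proof of Theorem 4

### Upper bound

The first three steps concern one game $G$ with action set $\mathcal A$. Let $U$ be given by Lemma 3 for $G^+$ and $m$. Put $\phi=\|U\|$ and $\varepsilon=\phi/m$, so that
$$TU(q)\le U(q)+\varepsilon|q|. \tag{8}$$

Consider $q=\delta_0+z$, where $z\in\mathbb R_+^{\mathcal A}$ has mass $\theta>0$, and a move $\mu$. Write
$$\nu^0=\mu_0,\qquad\nu^1=\frac1\theta\sum_bz(b)\mu_b,\qquad v=\frac1\theta\sum_bz(b)g(b,\mu_b).$$

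**First step: Moving the level of the constant arm.** We claim that for every $c\in[0,1]$,
$$\theta(v-c)\le2\varepsilon(1+\theta)+\max_{a\in\mathcal A}\Big[g(a,\nu^0)-c+\theta\big(g(a,\nu^1)-c\big)+I_a(U)\Big]_+ . \tag{9}$$

Use the diluted move $\mu'_b=\frac12\mu_b+\frac12\xi_{1-c}$. For $a\in\mathcal A$,
$$g(a,\mu'_b)-\tfrac12=\tfrac12\big(g(a,\mu_b)-c\big).$$
Subtract $1/2$ from all rewards, which leaves (2) unchanged. The first sum in (2) becomes $\theta(v-c)/2$. The bracket of action $0$ becomes zero. By (7), the bracket of $a\in\mathcal A$ is at most half of the bracket in (9). So (8) gives (9).

**Second step: Comparing two laws.** We claim that for any two laws $\nu,\nu'$,
$$\max_{a\in\mathcal A}g(a,\nu')\le D+13\varepsilon,\qquad\text{where } D=\max_{a\in\mathcal A}\big[g(a,\nu)+24\phi\,h_a(\nu,\nu')\big]. \tag{10}$$

Let $b$ maximize $g(\cdot,\nu')$ over $\mathcal A$. For $y\ge0$, set
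$$\varphi(y)=U(\delta_0+y\delta_b)+8\phi(\sqrt y-1)^2.$$
We have $\varphi(1)\le2\phi$, while $\varphi\ge2\phi$ outside $[1/4,9/4]$. Since $\varphi$ is continuous on that interval, it has a global minimizer $\theta\in[1/4,9/4]$. By homogeneity, for all $y_0,y_1\ge0$,
$$U(y_0\delta_0+y_1\delta_b)+8\phi(\sqrt{y_1}-\sqrt{y_0})^2\ge y_0\,\varphi(\theta).$$

Take $z=\theta\delta_b$, $\mu_0=\nu$ and $\mu_b=\nu'$, so that $v=g(b,\nu')$. Apply the last inequality with $y_0=P_{a,\nu}(s)$ and $y_1=\theta P_{a,\nu'}(s)$, and sum over $s$. This gives
$$I_a(U)\le16\phi\sqrt\theta\,h_a(\nu,\nu')\le24\phi\,h_a(\nu,\nu').$$

Since $g(a,\nu')\le v$ for all $a\in\mathcal A$, inequality (9) yields
$$\theta(v-c)\le2\varepsilon(1+\theta)+\big[D-c+\theta(v-c)\big]_+ .$$
So every $c\in[0,1]$ satisfies $c\ge v-2\varepsilon(1+\theta)/\theta$ or $c\le D+2\varepsilon(1+\theta)$. As $D\ge0$ and $v\le1$, this forces
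$$v\le D+2\varepsilon\,\frac{(1+\theta)^2}\theta\le D+13\varepsilon .$$

**Third step: The largest index is optimistic.** Return to general $z$ and $\mu$. Let $c$ be any number with
$$c\ge g(a,\nu^0)+2I_a(U)+17\phi\sqrt\theta\,h_a(\nu^0,\nu^1)\qquad\text{for all }a\in\mathcal A. \tag{11}$$
We claim that
$$\theta(v-c)\le\varepsilon\,(8.5+15\,\theta). \tag{12}$$
This is trivial if $c>1$, so assume $c\in[0,1]$.

Put $\lambda=2\theta/(1+2\theta)$ and $\nu'=(1-\lambda)\nu^0+\lambda\nu^1$. Convexity of $h_a$ and the bound $\lambda\le\sqrt{\theta/2}$ give
$$24\,h_a(\nu^0,\nu')\le24\lambda\,h_a(\nu^0,\nu^1)\le17\sqrt\theta\,h_a(\nu^0,\nu^1).$$
By (10) and (11), $g(a,\nu')\le c+13\varepsilon$ for every $a\in\mathcal A$. Multiplying by $(1+2\theta)/2$, we get
$$\tfrac12\big(g(a,\nu^0)-c\big)+\theta\big(g(a,\nu^1)-c\big)\le6.5\,\varepsilon(1+2\theta).$$
Also, (11) gives $\frac12(g(a,\nu^0)-c)+I_a(U)\le0$. Adding these two inequalities bounds the bracket in (9), and (12) follows.

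**Fourth step: Summing over the games.** Let $F=\sum_iF_i$, with $F_i$ as in (4). Each $F_i$ belongs to $\mathcal C$. Fix a probability vector $q$ and a move $\mu$ of the sum. Let $c$ be the largest index in Figure 1, and let $w_i=|q_i|$.

For a game $i$ with $w_i>0$, apply the third step with $z=\beta_iq_i$ and the following move of $G_i^+$:

- To $b\in\mathcal A_i$, assign the $i$-th marginal of $\mu_b$.
- To action $0$, assign the $i$-th marginal of the full mixture $\sum_bq(b)\mu_b$.

For $a\in\mathcal A_i$, we then have $|q^{a,s}|=P_{a,\nu^0}(s)$ and $|(q^{a,s})_i|=w_iP_{a,\nu^1}(s)$. Consequently,
$$I_a(F_i)=2I_a(U_i)+17\phi_i\sqrt{\beta_iw_i}\;h_a(\nu^0,\nu^1).$$
The index of $a$ is therefore exactly the right side of (11). Divide (12) by $\beta_i$ and use $\varepsilon=\phi_i/m_i$:
$$\sum_{b\in\mathcal A_i}q(b)g(b,\mu_b)-w_ic\le\frac{\phi_i}n\,(8.5+15\beta_iw_i).$$

Sum over $i$. Since $I_a(F)\ge I_a(F_i)$, equation (2) gives $TF\le F+\ell/n$, where
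$$\ell(q)=\sum_i\phi_i\big(8.5|q|+15\beta_i|q_i|\big)$$
is linear. By induction, $V_n\le F+\ell$.

Finally, the arithmetic-geometric mean inequality gives $F_i(q)\le10.5\,\phi_i(|q|+\beta_i|q_i|)$. Hence
$$V_n(q)\le\sum_i\phi_i\big(19|q|+25.5\,\beta_i|q_i|\big).$$
As $\phi_i\le2\rho_i(m_i)$, Lemma 2 yields (5). ∎

### Lower bound

**First step: A move that charges for information.** Consider one game $G^+$, the function $U$ of Lemma 3, a probability vector $p$ on $\mathcal A\cup\{0\}$, and $\eta>0$. For a move $\mu$, write
$$B=\sum_bp(b)g(b,\mu_b)-\tfrac12,\qquad\Gamma_a=\sum_bp(b)g(a,\mu_b)-\tfrac12 .$$
We construct a move, whose quantities we mark with primes, such that
$$B'\ge\frac{U(p)}{2m}-\eta,\qquad\Gamma'_a+I'_a(U)\le\eta\quad\text{for all }a\in\mathcal A. \tag{13}$$

By (2) and (3), some move satisfies $B-\sigma\ge U(p)/m-\eta$, where
$$\sigma=\max_{a\in\mathcal A\cup\{0\}}\big(\Gamma_a+I_a(U)\big).$$
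Action $0$ shows that $\sigma\ge0$, and $B\le1/2$ shows that $\sigma\le1/2+\eta$.

Let $\bar\sigma=\min(\sigma,1/2)$ and $\mu'_b=\frac12\mu_b+\frac12\xi_{1/2-\bar\sigma}$. Then
$$B'=\tfrac12\big(B-(1-p(0))\bar\sigma\big)\ge\tfrac12(B-\sigma).$$
For $a\in\mathcal A$, inequality (7) gives $\Gamma'_a+I'_a(U)\le\frac12(\sigma-\bar\sigma)$. This proves (13).

**Second step: Running these moves in parallel.** Let $J=\{i\ne l:m_i\ge1\}$, and let $\alpha_i=m_i/n$. Identify the action $0$ of every $G_i^+$ with one fixed action of game $l$. Given probability vectors $p_i$ on $\mathcal A_i\cup\{0\}$ for $i\in J$, define
$$\bar p=\sum_{i\in J}\alpha_ip_i+\Big(1-\sum_{i\in J}\alpha_i\Big)\delta_0,\qquad S=\sum_{i\in J}U_i(p_i).$$
We prove by induction that, in the sum and for all such vectors,
$$V_k(\bar p)\ge\frac k{2n}\,S,\qquad0\le k\le n. \tag{14}$$
The case $k=0$ is trivial. For $k\ge1$, draw the following independently:

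- For each $i\in J$, a pair $(b_i,x_i)$, with $b_i\sim p_i$ and $x_i$ drawn from the law that the move (13) assigns to $b_i$.
- For each $i\notin J$, an outcome $x_i\sim\xi_{1/2}$.
- A label, equal to $i\in J$ with probability $\alpha_i$ and empty otherwise.

Set $b=b_i$ if the label is $i$, and $b=0$ if it is empty. Then $b$ has law $\bar p$, and the conditional laws of $(x_1,\dots,x_K)$ given $b$ form a move. By (13), the expected reward of $b$ is at least $\frac12+\frac S{2n}-\eta$.

An action outside the games of $J$ earns $1/2$ and leaves the law of $b$ unchanged.

An action $a\in\mathcal A_i$ with $i\in J$ earns $\frac12+\Gamma'_a$. Its signal replaces $p_i$ by its posterior and changes neither the other $p_j$ nor the law of the label. The induction hypothesis gives
$$\sum_sV_{k-1}(\bar p^{\,a,s})\ge\frac{k-1}{2n}\big(S-I'_a(U_i)\big)\ge\frac{k-1}{2n}S-I'_a(U_i).$$

In both cases, (13) shows that the expression defining $TV_{k-1}(\bar p)$ is at least $\frac k{2n}S-2\eta$. Letting $\eta\to0$ proves (14).

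By Lemma 2 and $r_i\ge0$, we have $V_n(\bar p)\le r_l+\sum_{i\in J}\alpha_ir_i$. Combine this with (14) for $k=n$, take the supremum over the $p_i$, and use $\|U_i\|\ge\rho_i(m_i)/e$. This gives (6). ∎

## C Proof of Theorem 5

By Appendix A, each $\rho_i$ is nondecreasing and subadditive. Also $\rho_i(1)\ge1/4$. Indeed, if action $0$ is played with probability $p$, the two flat outcomes give regrets $p/2$ and $(1-p)/2$.

**Part (a).** Take $(m_i)$ attaining $M_n$, and let $l$ index the smallest term. The other terms sum to at least $M_n/2$. So (6) gives $2\max_ir_i\ge M_n/(4e)$, and $8e<22$.

For the upper bound, let $m_i$ be the smallest $m\ge1$ with $\rho_i(m)\le mM_n/n$. It exists because $\rho_i(n)\le M_n$.

If $\sum_i(m_i-1)\ge n$, we could choose $k_i\le m_i-1$ with sum $n$. This would give $\sum_i\rho_i(k_i)>M_n$, a contradiction. Therefore, using $n\ge K$,
$$\sum_i\rho_i(m_i)\le\sum_i\rho_i(m_i-1)+\sum_i\rho_i(1)\le2M_n.$$
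Now (5) gives $r_i\le76M_n+51M_n=127M_n$.

For identical games, use (5) with $m_i=\lceil n/K\rceil$, and note that $M_n\ge K\rho(\lfloor n/K\rfloor)\ge\frac12K\rho(\lceil n/K\rceil)$.

**Part (b).** Put $\tilde r_i=\max(r_i,r_*)$. At least two indices $l$ have $\tilde r_l=r_*$. Let $m_i$ be the smallest $m\ge1$ with $\rho_i(m)\le4e\,m\tilde r_i/n$. It exists, since (6) with such an $l\ne i$ gives $\rho_i(n)\le4e\tilde r_i$.

Fix $l$ with $\tilde r_l=r_*$. For integers $0\le k_i\le m_i-1$ with $\sum_{i\ne l}k_i\le n$, inequality (6) gives
$$r_*\ge\sum_{i\ne l}\Big(\frac{\rho_i(k_i)}{2e}-\frac{k_i\tilde r_i}n\Big)\ge\frac1{4e}\sum_{i\ne l}\rho_i(k_i).$$
If $\sum_{i\ne l}k_i=n$, the right side exceeds $r_*$, which is impossible. So the choice $k_i=m_i-1$ is admissible. Using two values of $l$, we get $\sum_i\rho_i(m_i-1)\le8er_*$.

Discard the games with $m_i=1$. For these, $\tilde r_i\ge n/(16e)$, so any policy has regret at most $16e\,\tilde r_i$ against them. For the remaining games, $\rho_i(m_i)\le2\rho_i(m_i-1)$. Then (5) gives regret at most
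$$38\cdot16e\,r_*+51\cdot4e\,\tilde r_i\le2208\,\tilde r_i.\qquad∎$$

## D Proof of Theorem 6

For laws $\nu,\nu'$ and $\zeta\in[0,1]$, put $\nu_\pm=\frac{1\mp\zeta}2\nu+\frac{1\pm\zeta}2\nu'$. Then
$$g(a,\nu_+)-g(a,\nu_-)=\zeta\big(g(a,\nu')-g(a,\nu)\big),\qquad h_a(\nu_-,\nu_+)\le2\zeta^2h_a(\nu,\nu'). \tag{15}$$
The inequality follows from the bounds $(\sqrt y-\sqrt{y'})^2\le\frac{(y-y')^2}{y+y'}\le2(\sqrt y-\sqrt{y'})^2$, applied signal by signal.

**Part (a).** Let $V_k$ and $V_k^+$ be the value functions of $G$ and $G^+$. We show by induction that $V_k^+(z)\ge V_k(z)/2$ for $z\in\mathbb R_+^{\mathcal A}$. Dilute a move of $G$ with $\xi_1$, taking $\lambda=1/2$. This halves the reward terms and does not increase information. Under the diluted move, action $0$ earns no more than any other action and gives no information. The induction step follows, so $\rho(m)\ge\mathcal R(G,m)/2$.

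Next, apply (15) to the two flat outcomes with $\zeta=1/(2\sqrt m)$. Inequality (10) gives $\zeta\le48\phi\zeta^2+13\phi/m=25\phi/m$. Hence $\rho(m)\ge\phi/2\ge\sqrt m/100$.

**A common reduction for (b) and (c).** In $G^+$, write $q=q(0)\delta_0+z$ with $z\in\mathbb R_+^{\mathcal A}$. Fix $F\in\mathcal C$, a probability vector $q$ with $w=|z|>0$, and a move. Define $\nu^1$ and $v$ from $z$ as in Appendix B, and now let $\nu^0=\sum_bq(b)\mu_b$. Put
$$h_a=h_a(\nu^0,\nu^1),\qquad c=\max_{a\in\mathcal A}\big[g(a,\nu^0)+I_a(F)\big].$$
The expression in braces in (2) equals $(1-w)/2+wv-\max(c,1/2)$. This is at most $w(v-c)$, and the expression is nonpositive when $w=0$. Consequently,
$$\text{if } w(v-c)\le\kappa \text{ always, for some }\kappa\ge0,\text{ then }\rho(m)\le\|F\|+m\kappa. \tag{16}$$

**Part (b).** For $0\le k\le\lfloor\log_2m\rfloor$, let $m_k=\lceil m2^{-k}\rceil$. Let $U_k$ be given by Lemma 3 for $G$ and $m_k$, and let $\phi_k=\|U_k\|$. Take
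$$F(q)=\sqrt{m|q||z|}+\sum_k\min\big(2^{k+1}U_k(z),\,2\phi_k|q|\big).$$
Then $F\in\mathcal C$ and $\|F\|\le\sqrt m+4\sum_k\mathcal R(G,m_k)$.

If $w\le1/m$, then $w(v-c)\le1/m$. Otherwise $2^{-k-1}<w\le2^{-k}$ for one of our indices $k$. At $q$, the $k$-th minimum equals its first argument, so
$$I_a(F)\ge\sqrt{mw}\,h_a+I_a(U_k)/w,$$
where $I_a(U_k)$ is computed at $z$.

By (3), some $a\in\mathcal A$ satisfies $v\le g(a,\nu^1)+I_a(U_k)/w+\phi_k/m_k$. Since rewards are observed, $g(a,\nu^1)-g(a,\nu^0)$ is at most the total variation distance between the signals, which is at most $\sqrt{2h_a}$. Thus
$$w(v-c)\le w\Big(\frac{\phi_k}{m_k}+\sqrt{2h_a}-\sqrt{mw}\,h_a\Big)\le\frac{\phi_k}m+\frac1{2\sqrt m}.$$
Apply (16) with $\kappa=2\mathcal R(G,m)/m+1/\sqrt m$.

**Part (c).** Write $\omega_0=\omega(1/m)$. Inequality (10) gives $\omega_0\le37\phi/m\le74\rho(m)/m$.

For the upper bound, (15) with $\zeta=\min(1,(2mh_a)^{-1/2})$ shows that
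$$v-g(a,\nu^0)\le\omega_0\max\big(1,\sqrt{2mh_a}\big).$$
Take $F(q)=m\omega_0\sqrt{|q||z|}$, for which $I_a(F)=m\omega_0\sqrt w\,h_a$. Since $\sqrt{2y}-y\sqrt w\le1/(2\sqrt w)$ for all $y\ge0$, we obtain $w(v-c)\le\omega_0$. Then (16) gives $\rho(m)\le2m\omega_0$. ∎

## E Proof of Theorem 7

Take $m_i=\lceil n/K\rceil\le2n/K$ in (5) and use Theorem 6(c). This gives the upper bound $(152+102)\,n\,\omega(K/n)$.

A stochastic environment is a mixture of oblivious ones, so it suffices to prove the lower bound in the stochastic case. We use the usual one-good-arm construction (Auer et al., 2002).

Take laws $\nu,\nu'$ with $h_a(\nu,\nu')\le K/(108n)$ and $\Delta=g(a,\nu')-g(a,\nu)\ge0$. When all arms have law $\nu$, some arm is drawn at most $n/K$ times in expectation. With probability at least $1/3$, it is drawn at most $N=\lfloor3n/(2K)\rfloor$ times.

This event depends on that arm only through its first $N$ signals. Changing the arm's law to $\nu'$ therefore changes the probability of the event by at most $\sqrt{2Nh_a(\nu,\nu')}\le1/6$. Since $N\le3n/4$, the regret after the change is at least $n\Delta/24$.

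Finally, (15) gives $\omega(K/(108n))\ge\omega(K/n)/\sqrt{216}$, and $24\sqrt{216}<353$. ∎

## F Proof of Theorem 8

Let $L=K^7$ and $d=\lceil K\log_2(4L)\rceil$. The outcomes of $G$ are the strings $x\in\{0,1\}^d$ and two flat outcomes. A flat outcome is revealed by every action. There are two kinds of actions, which behave as follows on a string $x$:

- A *guess* $y\in\{0,1\}^d$ earns and observes $\mathbb 1\{y=x\}$.
- A *query* $(u,j)$, with $u:\{0,1\}^d\to\{1,\dots,L\}$ and $1\le j\le d$, earns 0 and observes $u(x)$ and the $j$-th bit of $x$.

**Part (a).** Draw a uniform string and repeat it for $K=n/K$ rounds. Each signal takes at most $2L$ values. Over all its histories, a deterministic policy can therefore guess at most $(2L)^K\le2^{d-1}$ strings.

With probability at least $1/2$, it never guesses the chosen string, and then loses at least $1/2$ per round against the correct guess. Averaging over the policy's randomization, the minimax regret is at least $K/4$. Thus $M_n\ge n/4$, and Theorem 5 gives the claim for the sum.

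**Part (b).** We combine sampling in blocks, as in Awerbuch and Kleinberg (2004), with a random hash. That such sketches can work for oblivious inputs and fail for adaptive ones is familiar from Hardt and Woodruff (2013).

Fix the outcome sequence. The agent draws a function $u$ uniformly at random. With probability at least $1-Kn^2/L=1-1/n$, it is injective on the strings occurring in each game. The complementary event contributes at most 1 to the regret, so fix such a $u$.

Introduce $KL$ experts $(i,\ell)$. In round $t$, expert $(i,\ell)$ earns the flat level if the outcome $x_{i,t}$ of game $i$ is flat, and earns $\mathbb 1\{u(x_{i,t})=\ell\}$ otherwise. For every action, some expert earns at least as much in every round.

Divide time into $N=k^2$ blocks of length $k^4$. In each block, choose $K$ distinct rounds uniformly at random, one for each game, and query that game with $u$. This gives an unbiased estimate in $[0,1]$ of every expert's average reward in the block.

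Use exponential weights on the estimates from earlier blocks to choose one expert per block. Over $N$ steps with $KL$ experts, exponential weights has regret at most $\sqrt{(N/2)\log(KL)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). In expectation, the chosen experts therefore trail the best expert by at most $n/N$ times this amount.

In the other rounds of a block, the agent imitates the chosen expert $(i,\ell)$. It queries game $i$ with $(u,j)$, starting from $j=1$. Whenever the observed hash is $\ell$, it records the bit and increases $j$. After recording $d$ bits, it guesses the recorded string for the rest of the block.

By injectivity, all recorded bits come from the same string. The agent thus earns less than the expert only in the $K$ sampling rounds and in the at most $d$ rounds in which it records a bit. Its regret is at most
$$1+N(K+d)+n\sqrt{\frac{\log(KL)}{2N}}=O(k^5\log k)=O(n^{5/6}\log n).\qquad∎$$
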